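# The Simulation Cost of Bayesian Inference for Observation Driven Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many simulations are needed to compute the posterior of an observation driven time series model whose observation density can be sampled but not evaluated. For a series of length $n$, the approximate Bayesian computation (ABC) kernels of Jasra, Kantas and Ehrlich use of order $n^2$ simulations per iteration. We show that, for a scalar state and under regularity conditions, the optimal cost is determined by the fractal geometry of the stationary law of the state. Computing a noisy ABC posterior as accurately as $K=n^\kappa$ independent draws takes, in a local minimax sense,
$$\min_{1/2\le q<1}K^{q/(1-q)}\,n^{1+D_q/2+o(1)}$$
simulations, where $D_q$ is the Rényi dimension of order $q$ of that law. The upper bound is attained by a new algorithm which shares simulations between time points and does not need to know the dimensions. Its cost per effective sample never exceeds $n^{3/2}$, up to logarithms. The lower bound covers every adaptive algorithm that uses the simulator as a black box. We compute the exponents for a GARCH model with stable innovations and for a binary autoregression whose state lives on a Cantor set.

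## 1 Introduction

In an observation driven model [3], the law of each observation depends on a state that is computed from the earlier observations. GARCH models and autoregressions for binary data are of this type. We take a state in $[0,1]$, observations in a space $\mathsf Y$ and a parameter $\theta\in\Theta\subset\mathbb R^d$ with true value $\theta^*$. Given known values $X_0^\theta=x_0$ and $Y_0=y_0$, the model is, for $k\ge1$,
$$X_k^\theta=\Phi^\theta(X_{k-1}^\theta,Y_{k-1}),\qquad Y_k\mid\text{past}\sim H(X_k,\cdot),\qquad X_k:=X_k^{\theta^*}.$$
The map $\Phi$ is known. The kernel $H$ has a density $h(x,y)$ with respect to a probability measure $\mu$. This density cannot be evaluated, but one can draw from $H(x,\cdot)$ at any $x$.

Jasra, Kantas and Ehrlich [11] introduced an ABC posterior for such models, together with pseudo-marginal kernels [1] to sample it. Their kernels estimate each of the $n$ likelihood factors from its own batch of order $n$ simulations, so an iteration costs of order $n^2$. However, all the factors are values of a single function of the state and the observation. How much can be saved by sharing simulations between time points, and which feature of the model decides this?

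We show that the deciding feature is the way the stationary law of the state distributes its mass at scale $n^{-1/2}$. As the required accuracy increases, the optimal cost per effective sample moves from $n^{1+D_1/2}$ to $n^{1+D_{1/2}/2}$. Here $D_1$ is the information dimension of that law and $D_{1/2}$ is its Rényi dimension of order $1/2$. The dimensions of intermediate order describe the transition.

The closest earlier work is by Lee, Tiberi and Zanella [13]. They recycle simulations to reduce $n^2$ to $n$ when all the factors are expectations under one distribution. This corresponds to a constant state, and the cancellation of errors that we use is a martingale version of the one behind their result. The analysis of the correlated pseudo-marginal method [5] suggests a cost of $n^{3/2}$ for random effects models. It requires access to the simulator's random inputs and weights that are smooth in them, neither of which is available here. In [14], a debiased target converges with a budget just above $n^{3/2}$ per proposal, but bounded log-weight variance still needs $n^2$ independent simulations.

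Likelihood surrogates built from stored simulations are well established [10]. In [9] they are learnt from single transitions of a time series, and the choice of states at which to simulate is studied empirically. Mean squared error as a criterion, and the optimal allocation of simulations over a finite parameter set, are treated in [7]. Rényi dimensions are known to govern quantization rates [12]. To our knowledge, neither the optimal cost for the present models nor its connection with dimension has been obtained before.

Section 2 defines the posterior and its cost, and states the main result. Section 3 gives the algorithm and the matching lower bound. Section 4 contains examples and Section 5 discusses extensions. The proofs are in the appendices.

## 2 The ABC posterior and its cost

### 2.1 Noisy ABC

Noisy ABC [4, 6] perturbs each observation. Let $Z_k$ be drawn, given $Y_k$ and the past, from a known density $G(Y_k,\cdot)$ with respect to a probability measure $\bar\mu$. The usual choice is uniform on a ball of fixed radius $\epsilon$ around $Y_k$. Our target is
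$$\pi(d\theta)\propto\xi(\theta)\prod_{k=1}^n g(X_k^\theta,Z_k)\,d\theta,\qquad g(x,z)=\int G(y,z)H(x,dy),\tag{1}$$
where $\xi$ is the prior density.

We keep the unperturbed observations in the recursion, whereas the arXiv version of [11] perturbs them there too. With our choice, $g(X_k,\cdot)$ is the conditional density of $Z_k$ given $\mathscr F_{k-1}=\sigma(Y_{1:k-1},Z_{1:k-1})$. If $\mathsf Y$ is finite one may take $Z_k=Y_k$, and (1) is then the exact posterior.

Throughout, $\Theta$ is compact and convex, and $\theta^*$ is an interior point. Write $\Phi^\theta(y_{1:k})(x)$ for the state reached from $x$ after the inputs $y_1,\dots,y_k$. We assume the following, for constants $L\ge1$ and $\varrho\in(0,1)$.

**(A1)** $|\Phi^\theta(x,y)-\Phi^{\theta'}(x',y)|\le\varrho|x-x'|+L|\theta-\theta'|$. Also $1/L\le\xi\le L$, $G\le L$ and $\int G(y,z)\mu(dy)\ge1/L$.

**(A2)** $1/L\le h\le L$ and $|h(x,y)-h(x',y)|\le L|x-x'|$. For a known function $\varphi$ with $|\varphi|\le1$, the mean $\bar\varphi(x)=\int\varphi(z)g(x,z)\bar\mu(dz)$ satisfies $\bar\varphi(x')-\bar\varphi(x)\ge(x'-x)/L$ for $x<x'$.

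**(A3)** There is a $k_0$ such that, for all $\theta,\theta',x,x'$,
$$\int\sum_{k=1}^{k_0}\big|\Phi^\theta(y_{1:k})(x)-\Phi^{\theta'}(y_{1:k})(x')\big|^2\mu^{\otimes k_0}(dy_{1:k_0})\ge|\theta-\theta'|^2/L.$$

**(A4)** There is a unit vector $v$ such that $X_k^{\theta+tv}-X_k^\theta\ge t/L$ for all data, all $k\ge1$ and all $t\ge0$ with $\theta,\theta+tv\in\Theta$.

A compact state space, a contracting recursion, and a density $h$ that is free of $\theta$, Lipschitz, and bounded above and below also form the setting of the consistency analysis in [11]. The last part of (A2), together with (A3), quantifies identifiability. Assumption (A4) holds when $\Phi$ has an intercept and is nondecreasing in $x$.

### 2.2 The optimal cost

An *algorithm* sees $(Y_{1:n},Z_{1:n})$ and may randomise. It adaptively chooses states $x$ and receives a fresh draw from $H(x,\cdot)$ for each. It then stops and returns a probability measure $\hat\pi$. Let $T$ be its expected number of draws and let
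$$R=\sup_{|f|\le1}\mathbb E\big[(\hat\pi(f)-\pi(f))^2\big].$$
Expectations include the data, which are generated by the model. The risk $R$ counts both bias and variance. Since $K$ independent draws from $\pi$ give $R\le1/K$, we regard $1/R$ as an effective sample size.

Put $\ell=\log n$, $J=\lceil\sqrt n\rceil$ and $r=1/J$. We write $a\lesssim b$ if $a\le\ell^Cb$ for some constant $C$ and all large $n$.

An algorithm designed for a single $H$ could have $h$ built in, so we ask it to work on a small neighbourhood. Let $\psi=h(1,\cdot)-h(0,\cdot)$. For an integer $s\ge1$, let $\mathcal U_s$ consist of the kernels with densities
$$h(x,y)+u(x)\psi(y),\qquad u\in C^\infty,\qquad\|u^{(i)}\|_\infty\le r^{s-i}/\ell\quad(0\le i\le s).$$
For large $n$ these satisfy (A2) with $2L$ in place of $L$. The case $s=1$ corresponds to the Lipschitz condition in (A2), and larger $s$ to smoother classes. Define
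$$\mathcal C_s(K)=\inf\Big\{\sup_{\mathcal U_s}T:\ \text{algorithms with }\sup_{\mathcal U_s}R\le1/K\Big\}.$$
In each supremum, the same kernel generates the data, answers the queries and defines (1).

The chain $(X_k)$ is Feller on a compact space, so it has an invariant law $\nu$. Partition $[0,1]$ into $J$ intervals $I_j$ of length $r$, called *cells*, and set
$$\nu_j=\nu(I_j),\qquad S_n=\sum_j\sqrt{\nu_j}\in[1,\sqrt J].$$
For $0<q<1$, the Rényi dimension of order $q$ is $D_q=\tau(q)/(1-q)$, where
$$\tau(q)=\lim_{J\to\infty}\frac{\log\sum_j\nu_j^q}{\log J}$$
if the limit exists. We write $D_1=\lim_{q\uparrow1}D_q$.

**Proposition 2.1.** *Assume (A1–4) and let $K=n^\kappa$ with $\kappa>0$ fixed.*

1. *For every $s$, $\mathcal C_s(K)\lesssim KnS_n^2\le2Kn^{3/2}$. If $\kappa>s-1/2$, then also $\mathcal C_s(K)\gtrsim KnS_n^2$.*
2. *If $\tau$ exists and is differentiable on $(0,1)$, then*
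$$\lim_{n\to\infty}\frac{\log\mathcal C_1(K)}{\log n}=1+\min_{1/2\le q<1}\Big\{\frac{D_q}2+\frac{\kappa q}{1-q}\Big\}.$$

The first part needs no regularity of $\nu$. It shows that the eventual cost of an effective sample is $nS_n^2$, which is $n^{1+D_{1/2}/2+o(1)}$ when the dimension exists. No finite degree of smoothness of $h$ lowers this cost. The second part gives the whole trade-off between cost and accuracy under (A2). As $\kappa\downarrow0$, its exponent tends to $1+D_1/2$.

## 3 Computational methodology

### 3.1 Standard approaches

Suppose each factor of (1) is estimated from $N$ simulations of its own. Bounded relative variance of the product then needs $N$ of order $n$. Even if every iteration produced an independent draw, $K$ draws would cost of order $Kn^2$.

The following informal calculation motivates our method. As $\theta$ ranges over the posterior, $X_k^\theta$ moves by about one cell. A simulation in $I_j$ is therefore relevant to all of the roughly $n\nu_j$ visits to that cell. To first order, the errors it causes at different visits are martingale differences. Thus $T_j$ simulations in the cell should contribute about $n\nu_j/T_j$ to the risk, whereas ignoring the cell should contribute about $\nu_j$.

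This suggests a Neyman allocation $T_j=n\sqrt{\nu_j/\lambda}$ on cells whose mass exceeds a threshold $\lambda\in(0,1]$, and no simulation elsewhere. Accordingly, define
$$\Psi(p)=\min\{p,\sqrt{\lambda p}\},\qquad\Lambda=\sum_j\Psi(\nu_j),\qquad\Gamma=\sum_j\min\{\nu_j,\lambda\}\le\Lambda.$$

### 3.2 An algorithm that shares simulations between time points

Write $B_\delta(\theta)$ for a closed ball and $I^\delta$ for the closed $\delta$-neighbourhood of $I$ in $[0,1]$. Let $m=\lceil\log r/\log\varrho\rceil$. We first locate the posterior by pairwise comparisons on nets, in the manner of Le Cam and Birgé.

> **Algorithm 1: Pilot estimate.** Let $\delta_i=2^{-i}\operatorname{diam}\Theta$, and fix maximal $(\delta_i/\ell)$-separated sets $\mathcal N_i\subset\Theta$. Start from any $\hat\theta_0\in\Theta$. For $i=0,1,\dots$, while $\delta_i>\ell^2r$:
>
> 1. For each $\theta\in\mathcal S_i=\mathcal N_i\cap B_{2\delta_i}(\hat\theta_i)$ and each $k\le n$, draw $Z_k^\theta\sim g(X_k^\theta,\cdot)$, using one simulation.
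> 2. Let $\hat\theta_{i+1}$ minimise $\max_{\theta'\in\mathcal S_i}Q(\theta,\theta')$ over $\theta\in\mathcal S_i$, where
> $$Q(\theta,\theta')=\frac1n\sum_k(X_k^{\theta'}-X_k^\theta)\{\varphi(Z_k)-\varphi(Z_k^\theta)\}.$$
>
> Return the last iterate $\hat\theta$.

> **Algorithm 2: ABC with shared simulations.**
>
> 1. Obtain $\hat\theta$ from Algorithm 1. Put $\mathsf B=B_{\ell^3r}(\hat\theta)\cap\Theta$ and $I_j^+=I_j^{\ell^4r}$.
> 2. Simulate $n$ independent runs of $m$ steps of the model, from $x_0$ and with parameter $\hat\theta$. Set
> $$p_j=\frac{1+\#\{\text{final states in }I_j^+\}}n,\qquad\hat\Lambda=\sum_j\Psi(p_j),\qquad M=\lceil\hat\Lambda^{-1/2}\rceil.$$
> 3. For each $j$ with $p_j\ge\lambda$, split $I_j^+$ into $M$ equal intervals with midpoints $t_{j,i}$. At each midpoint make $N_j=\lceil n\sqrt{p_j/\lambda}/M\rceil$ draws $y$ from $H(t_{j,i},\cdot)$. Let $\hat g_{j,i}(z)$ be the average of $G(y,z)$ over these draws.
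> 4. Let $j(k)$ index the cell containing $X_k^{\hat\theta}$, and let $\mathcal K=\{k:p_{j(k)}\ge\lambda\}$. For $k\in\mathcal K$, let $i(k,\theta)$ index the interval of $I_{j(k)}^+$ containing $X_k^\theta$. Return
> $$\hat\pi(d\theta)\propto\mathbb I_{\mathsf B}(\theta)\,\xi(\theta)\prod_{k\in\mathcal K}\hat g_{j(k),i(k,\theta)}(Z_k)\,d\theta,$$
> or the prior if this measure is zero.

By (A1), $i(k,\theta)$ is defined throughout $\mathsf B$ when $n$ is large.

**Proposition 3.1.** *Assume (A1–4) and fix $A>0$. Uniformly in $\lambda\in[n^{-A},1]$, Algorithm 2 satisfies*
$$R\lesssim\Lambda,\qquad T\lesssim n\Lambda/\lambda.$$
*The constants depend on $H$ only through $L$. The same bounds hold if $\hat\pi$ is replaced by its self-normalised importance sampling approximation from $\lceil1/\hat\Lambda\rceil$ uniform points of $\mathsf B$.*

At a single $\theta$, our bound on the mean squared error of the log-likelihood is only of order $\hat\Lambda^{1/2}$. The remaining factor $\hat\Lambda^{1/2}$ comes from integrating over $\theta$, because each state then passes through about $M$ independent batches of simulations. This is why Step 3 does not pool neighbouring batches.

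#### 3.2.1 On the choice of $\lambda$

The $p_j$ do not depend on $\lambda$, and the proof bounds the risk in terms of the observable quantity $\hat\Lambda$. One may therefore choose $\lambda$ after Step 2, so that $\hat\Lambda$ reaches a desired level. No knowledge of $\nu$ is needed.

#### 3.2.2 Computational considerations

Suppose that $\mathsf Y$ is finite or that $G(y,\cdot)$ is uniform on an interval. After sorting and forming partial sums, each value $\hat g_{j,i}(z)$ can be found in logarithmic time. Importance sampling needs $n\lceil1/\hat\Lambda\rceil\le2n\hat\Lambda/\lambda$ such values, because $\hat\Lambda\ge\sqrt\lambda$. In these cases the total number of operations obeys the same bound as $T$.

### 3.3 A lower bound for all algorithms

**Proposition 3.2.** *Assume (A1–4). Uniformly over all algorithms and all $\lambda\in(0,1]$,*
$$\sup_{\mathcal U_s}R\ \gtrsim\ \frac{n\Lambda^2}{n^s\Gamma+\lambda\sup_{\mathcal U_s}T}.$$
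*In particular, if $\sup_{\mathcal U_1}T\le n\Lambda/\lambda$, then $\sup_{\mathcal U_1}R\gtrsim\Lambda$.*

Thus $\lambda\mapsto(n\Lambda/\lambda,\Lambda)$ is the optimal curve of cost against risk, up to logarithms, for every stationary law. The lower bound holds even for an algorithm that is told $\theta^*$ and the centre $H$ of the neighbourhood.

**Remark 3.1.** The bound covers MCMC, sequential Monte Carlo and surrogate methods, provided they access the kernel only through independent draws. It does not cover methods that use extra structure, such as a known scale family, to move a draw from one state to another.

## 4 Examples

### 4.1 Independent observations

Take $\Phi^\theta(x,y)=\theta$. Then (A3–4) hold, $\nu$ is a point mass and $S_n=1$. An effective sample costs $n^{1+o(1)}$ simulations, which agrees with the upper bound in [13].

### 4.2 A GARCH model with stable innovations

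We modify the real data example of [11] by capping the effect of an observation at a fixed level $c_0>0$:
$$Y_k=X_k\varepsilon_k,\qquad X_{k+1}=\beta_0+\beta_1X_k+\beta_2(Y_k^2\wedge c_0).$$
The $\varepsilon_k$ are independent and symmetric stable, with index $\alpha<2$, law $\mu$ and Lebesgue density $p$. Let $\Theta$ be a compact box in $(0,\infty)\times(0,1)\times(0,\infty)$. The state stays in a compact subinterval of $(0,\infty)$, which can be rescaled to $[0,1]$. For a fixed $\epsilon<1/2$, let $Z_k$ be uniform on the points of $[0,1]$ within $\epsilon$ of $(2/\pi)\arctan|Y_k|$.

Assumption (A1) is immediate, and (A4) holds with $v=(1,0,0)$. Here $h(x,y)=p(y/x)/(xp(y))$. The standard estimates $p(y)\asymp(1+|y|)^{-1-\alpha}$ and $|yp'(y)|\le Cp(y)$ give the bounds on $h$ in (A2). Its last part holds with $\varphi(z)=z$, since $\mathbb E[Z_k|Y_k]$ increases with $(2/\pi)\arctan|Y_k|$ at slope at least $1/2$.

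For (A3), let $x_k$ and $x_k'$ be the two trajectories. Then
$$(x_2-x_2')-\beta_1'(x_1-x_1')=(\theta-\theta')\cdot(1,\ x_1,\ y_2^2\wedge c_0).$$
The last vector is bounded, and its Gram matrix under $\mu^{\otimes2}$ has determinant $\beta_2^2\operatorname{Var}_\mu(y^2\wedge c_0)^2$. Hence (A3) holds with $k_0=2$.

The law $\nu$ has a nonzero absolutely continuous component, say with density $f_0$. Jensen's inequality gives $J^{1-q}\int f_0^q\le\sum_j\nu_j^q\le J^{1-q}$, so $D_q=1$ for all $q\in(0,1)$. The optimal black-box cost is therefore $Kn^{3/2+o(1)}$ for every $\kappa>0$.

### 4.3 A binary autoregression

Let $Z_k=Y_k\in\{0,1\}$ and $X_{k+1}=\beta_0+\beta_1X_k+\beta_2Y_k$, with $\Theta$ as above. Suppose that $H(x,\{1\})$ is Lipschitz, lies in $(0,1)$ and has slope bounded below by a positive constant. The assumptions are checked as before, and (1) is the exact posterior.

If $\beta_1^*<1/2$, then $\nu$ lives on a Cantor set. Its pieces of generation $k$ have diameter of order $(\beta_1^*)^k$ and are separated by gaps of at least that order. Their masses are the stationary probabilities of the words $y_{1:k}$. Hence
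$$\tau(q)=\frac1{\log(1/\beta_1^*)}\lim_{k\to\infty}\frac1k\log\sum_{y_{1:k}}\mathbb P(y_{1:k})^q.$$

The limit is the pressure of $q$ times the log conditional probability of an observation given its past, which is a Hölder function on the full shift. Such a pressure is analytic in $q$, and is strictly convex unless the function is cohomologous to a constant [15, Chapter 4]. That exception would make the observations fair coin tosses, which the slope condition excludes. So Proposition 2.1 applies, and $D_1<D_{1/2}<1$.

For instance, take $\beta_1^*=0.4$ and let $H(x,\{1\})$ stay close to $0.1$. Then $D_1\approx0.355$ and $D_{1/2}\approx0.513$. The optimal cost per effective sample rises from about $n^{1.18}$ to about $n^{1.26}$ as more accuracy is demanded.

## 5 Conclusions

We have determined, up to logarithms, the number of simulations needed to compute a noisy ABC posterior for a class of observation driven models. It depends on the stationary law of the state and is always polynomially smaller than $n^2$ per effective sample. Several questions remain.

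- The logarithmic factors were chosen to simplify the proofs, and no numerical study is reported. A practical version would need tuning.
- For a vector state, a grid with the resolution of Step 3 leaves too few draws at each point for our argument. A further bias correction appears to be needed.
- The cancellation of errors uses a correctly specified model. Plain ABC, unbounded states and a shrinking tolerance are not covered.

## Appendix A. Proof for Section 2

*Proof of Proposition 2.1.* The function $\Psi$ is increasing and subadditive. By Lemma B.1 below, an invariant law $\nu'$ for any kernel in $\mathcal U_s$ satisfies $\nu'(I_j)\le C\nu(I_j^r)$. Hence Proposition 3.1 holds uniformly on $\mathcal U_s$, with $\Lambda$ computed from $\nu$.

*Part 1.* We have $\Lambda\le\sqrt\lambda S_n$. Taking $\sqrt\lambda=(\ell^CKS_n)^{-1}$ with $C$ large gives the upper bound.

For the lower bound take $\lambda=1/n$. Cells with $\nu_j<1/n$ contribute at most $2$ to $S_n$, and $\Lambda\ge\Psi(1)=\sqrt\lambda$. Therefore $\sqrt n\Lambda\ge\max\{1,S_n-2\}\ge S_n/3$. Since $\Gamma\le J/n$, Proposition 3.2 gives
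$$2n^{s+1/2}+\mathcal C_s(K)\gtrsim KnS_n^2.$$
The first term is negligible when $\kappa>s-1/2$.

*Part 2.* Let $\zeta(t)=\sup_{1/2\le q<1}\{(1-q)t-\tau(q)\}$, a continuous function of $t>0$. We claim that
$$\lambda=J^{-t}\ \text{ and }\ \zeta(t)>0\quad\Longrightarrow\quad\Lambda=J^{-\zeta(t)+o(1)}.\tag{2}$$
The upper bound follows from $\Psi(p)\le\lambda^{1-q}p^q$.

For the lower bound, note that $0\le\tau(q)\le1-q$, so the supremum is attained at some $q<1$. Put $\alpha=-\tau'(q)$. Either $\alpha=t$, or $q=1/2$ and $\alpha\le t$. Fix $\delta>0$. For small $u>0$,
$$\sum_{\nu_j\notin[J^{-\alpha-\delta},J^{-\alpha+\delta}]}\nu_j^q\le J^{u(\alpha-\delta)}\sum_j\nu_j^{q+u}+J^{-u(\alpha+\delta)}\sum_j\nu_j^{q-u}\le J^{\tau(q)-u\delta/2+o(1)}.$$
The remaining cells therefore carry almost all of $\sum_j\nu_j^q$. On each of them, in either case,
$$\frac{\Psi(\nu_j)}{\lambda^{1-q}\nu_j^q}=\min\{(\nu_j/\lambda)^{1-q},(\nu_j/\lambda)^{1/2-q}\}\ge J^{-\delta}.$$
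Letting $\delta\downarrow0$ proves (2).

Now put $t_\kappa=\min_{1/2\le q<1}\{D_q+2\kappa/(1-q)\}$. Then $\zeta(t)-2\kappa$ has the sign of $t-t_\kappa$. For $t$ near $t_\kappa$, (2) gives $n\Lambda/\lambda=n^{1+(t-\zeta(t))/2+o(1)}$. If $t>t_\kappa$, a budget of this order achieves risk $n^{-\kappa}$, by Proposition 3.1. If $t<t_\kappa$, the budget $n\Lambda/\lambda$ does not, by Proposition 3.2. Letting $t\to t_\kappa$ gives the exponent $1+t_\kappa/2-\kappa$, as stated. ∎

## Appendix B. Proofs for Section 3

### B.1 Preliminary results

The letters $c,C$ denote positive constants, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$, uniformly in any indices present. Polynomially many such events hold simultaneously w.o.p. A polynomially bounded variable has negligible expectation on the complement.

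By (A1), $|X_k^\theta-X_k^{\theta'}|\le L_1|\theta-\theta'|$ with $L_1=L/(1-\varrho)$. By (A1–2), $g$ is Lipschitz in $x$ and bounded above and away from zero. Hence
$$\Big|\log\frac{g(x,z)}{g(x',z)}\Big|\le C|x-x'|,\qquad\Big|\mathbb E\Big[\log\frac{g(x,Z_k)}{g(x',Z_k)}\Big|\mathscr F_{k-1}\Big]\Big|\le C|x-x'|\big(|x-x'|+|x'-X_k|\big).\tag{3}$$
For the second bound, the integral against $g(x',\cdot)$ is $O(|x-x'|^2)$, and $g(X_k,\cdot)-g(x',\cdot)=O(|x'-X_k|)$.

Put $\bar\nu_j=1/n+\nu(I_j^{2\ell^4r})$. Subadditivity, together with $J\Psi(1/n)\le2\sqrt\lambda\le2\Lambda$, gives
$$\sum_j\Psi(\bar\nu_j)\lesssim\Lambda.\tag{4}$$

We use the following inequality [2, Theorem 2.1]. Let $d_k$ be square integrable martingale differences, and let $V$ be the sum of the $d_k^2$ and of their conditional expectations. Then, for $t,y>0$,
$$\mathbb P\Big(\Big|\sum_kd_k\Big|\ge t,\ V\le y\Big)\le2e^{-t^2/(2y)}.\tag{5}$$
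In particular, if $V\le y$ w.o.p., then $|\sum_kd_k|\le\ell\sqrt y$ w.o.p. We also use the Chernoff bound that a binomial variable with mean $b$ lies in $[b/2-\ell^2,2b+\ell^2]$ w.o.p.

**Lemma B.1.** *Let $|\theta-\theta^*|\le1/\ell$, and let $X'_{k+1}=\Phi^\theta(X_k',Y_k')$ start from any fixed $X_1'$. Suppose the density of $Y_k'$ given its past is uniformly within $1/\ell$ of $h(X_k',\cdot)$. Then, for every interval $I$ and $\delta=r+L_1|\theta-\theta^*|$,*
$$\mathbb P(X'_{m+1}\in I)\le C\nu(I^\delta),\qquad\mathbb P(X'_{m+1}\in I^\delta)\ge c\,\nu(I).$$
*Moreover, for data generated by any kernel in $\mathcal U_1$, w.o.p. $\#\{k\le n:X_k\in I\}\lesssim1+n\nu(I^r)$.*

*Proof.* Compare with the model $(\theta^*,H)$ started at a point $x$. Along a common sequence $y_{1:m}$, the $k$th states differ by at most $\varrho^{k-1}+L_1|\theta-\theta^*|$. So the final states differ by at most $\delta$. The logarithms of the two joint densities of $y_{1:m}$ differ by at most $C\sum_{k\le m}(\varrho^{k-1}+1/\ell)\le C$. Integrating over $x\sim\nu$ gives both inequalities.

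For the last claim, split the times into residue classes modulo $m$. By the first inequality, the count in each class is stochastically dominated by one plus a binomial variable with mean at most $Cn\nu(I^r)$. ∎

Write $\mathsf B^*=B_{2\ell^3r}(\theta^*)$ and
$$\mathcal L(\theta)=\sum_k\log\frac{g(X_k^\theta,Z_k)}{g(X_k,Z_k)},\qquad\omega=\frac{e^{\mathcal L}}{\int e^{\mathcal L}\xi\,d\theta},$$
so that $\pi$ has density $\omega\xi$.

**Lemma B.2.** *For each $\theta$, w.o.p.*
$$\sum_k(X_k^\theta-X_k)^2\ge cn|\theta-\theta^*|^2.\tag{6}$$
*For each fixed $A'>0$, w.o.p. we have $\pi(|\theta-\theta^*|>\ell^2r)\le e^{-\ell^3}$ and, for all $\theta,\theta'\in\mathsf B^*$,*
$$\omega(\theta)\lesssim r^{-d},\qquad|\omega(\theta)-\omega(\theta')|\lesssim r^{-d}\big(|\theta-\theta'|/r+n^{-A'}\big).\tag{7}$$

*Proof.* Split the sum in (6) into blocks of length $k_0$. Each block is at most $C|\theta-\theta^*|^2$. By (A2–3), its conditional mean is at least $L^{-k_0-1}|\theta-\theta^*|^2$. Now (5) gives (6).

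By Pinsker's inequality and the last part of (A2), the $k$th term of $\mathcal L(\theta)$ has conditional mean at most $-c(X_k^\theta-X_k)^2$. Together with (3), (5) and (6), this gives, w.o.p.,
$$\mathcal L(\theta)\le-cn|\theta-\theta^*|^2+C\ell\sqrt n|\theta-\theta^*|+1\qquad(\theta\in\Theta),$$
$$|\mathcal L(\theta)-\mathcal L(\theta')|\le C\ell^3|\theta-\theta'|/r+n^{-A'}\qquad(\theta,\theta'\in\mathsf B^*).$$
These bounds are first obtained on nets of polynomial size. They extend to all points because $\mathcal L$ is $Cn$-Lipschitz, which accounts for the additive terms.

The second bound implies $\int e^{\mathcal L}\xi\ge c(r/\ell^3)^d\sup_{\mathsf B^*}e^{\mathcal L}$, and then (7). The supremum is at least $1$, whereas the first bound gives $\mathcal L\le-c\ell^4$ outside $B_{\ell^2r}(\theta^*)$. This proves the tail estimate. ∎

**Lemma B.3.** *Algorithm 1 uses $\lesssim n$ simulations. W.o.p. its output belongs to a deterministic set of $O(\ell^d)$ points in $B_{\ell^2r}(\theta^*)$.*

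*Proof.* There are $O(\ell)$ rounds, with $O(\ell^d)$ candidates in each. For the analysis, imagine that $Z_k^\theta$ is drawn at time $k$ for every $\theta\in\mathcal N_i$. By (5), w.o.p. every $Q(\theta,\theta')$ is within $C\ell r|\theta-\theta'|$ of
$$\frac1n\sum_k(X_k^{\theta'}-X_k^\theta)\{\bar\varphi(X_k)-\bar\varphi(X_k^\theta)\}.$$
On $\mathcal S_i$ this error is at most $C\delta_i^2/\ell$.

Suppose that $|\hat\theta_i-\theta^*|\le\delta_i$. Then some $\theta^\circ\in\mathcal S_i$ is within $\delta_i/\ell$ of $\theta^*$, and $\max_{\theta'\in\mathcal S_i}Q(\theta^\circ,\theta')\le C\delta_i^2/\ell$. If $\theta\in\mathcal S_i$ and $|\theta-\theta^*|>\delta_i/2$, then (A2) and (6) give $Q(\theta,\theta^\circ)\ge c\delta_i^2-C\delta_i^2/\ell$. Hence $|\hat\theta_{i+1}-\theta^*|\le\delta_{i+1}$.

By induction, the output lies in $B_{\ell^2r}(\theta^*)$. It also lies in the last net, which is $\ell r$-separated. ∎

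### B.2 Proof of Proposition 3.1

**Step 1: the design.** We use Le Cam's device of discretising the pilot estimate. Steps 2–4 of the algorithm use fresh simulations. By Lemma B.3, it therefore suffices to analyse them with $\hat\theta$ replaced by a deterministic $\bar\theta\in B_{\ell^2r}(\theta^*)$, and to sum the bounds over $O(\ell^d)$ values of $\bar\theta$. All simulations are then independent of the data. Also $B_{\ell^2r}(\theta^*)\subset\mathsf B\subset\mathsf B^*$.

Lemma B.1 and the binomial bound give, w.o.p.,
$$1/n+\nu(I_j^{\ell^3r})\lesssim p_j\lesssim\bar\nu_j\quad\text{for all }j.$$
Condition on such values of the $p_j$. By (4) and $\sum_jp_j\ge1$, we have $\sqrt\lambda\le\hat\Lambda\lesssim\Lambda$.

Since $p_j\ge1/n$, we have $M\le2\lambda^{-1/4}\le2n\sqrt{p_j/\lambda}$. Step 3 of the algorithm thus uses at most
$$3n\sum_{p_j\ge\lambda}\sqrt{p_j/\lambda}\le3n\hat\Lambda/\lambda$$
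draws. The other steps use $\lesssim n$ draws, and the total is always polynomially bounded. This proves the bound on $T$.

Put $\sigma=\hat\Lambda^{1/2}\ge n^{-A/4}$. It remains to show that the risk is $\lesssim\sigma^2$. As the risk is at most $4$, we may assume $\sigma\le\ell^{-C_0}$ for a large constant $C_0$. Then $1/\sigma\le M\le2/\sigma$. By Lemma B.1, w.o.p. $\#\{k:j(k)=j\}\lesssim np_j$ for all $j$. Consequently,
$$n-|\mathcal K|\lesssim n\sigma^2,\qquad\sum_{k\in\mathcal K}\frac1{N_{j(k)}}\lesssim M\sum_{p_j\ge\lambda}\sqrt{\lambda p_j}\le M\sigma^2\le2\sigma.\tag{8}$$

Let $E_{j,i}(z)=\hat g_{j,i}(z)/g(t_{j,i},z)-1$. These random functions are independent of each other and of the data. Each is an average of $N_j$ independent, centred, bounded functions. The Hoeffding and bounded differences inequalities give, w.o.p.,
$$|E_{j,i}(Z_k)|+\|E_{j,i}\|_{L^2(\bar\mu)}\lesssim N_j^{-1/2}\quad\text{for all }j,i,k.\tag{9}$$

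Let $\mathscr G_k$ be generated by $\mathscr F_k$ and the simulations. Since $\hat g_{j,i}$ integrates to one,
$$\mathbb E[E_{j,i}(Z_k)|\mathscr G_{k-1}]=\int E_{j,i}(z)\{g(X_k,z)-g(t_{j,i},z)\}\bar\mu(dz).\tag{10}$$
When $j=j(k)$, the factor in braces is $\lesssim r$ in absolute value. Let $\mathcal E$ be the event on which (8), (9) and the posterior bounds of Lemma B.2 hold, with $A'=A+1$.

**Step 2: linearisation.** Fix $\theta\in\mathsf B$. Put $x_k=t_{j(k),i(k,\theta)}$ for $k\in\mathcal K$, and $x_k=X_k^{\bar\theta}$ otherwise. These states are predictable. Factors that are free of $\theta$ do not affect $\hat\pi$, so $\hat\pi\propto\mathbb I_{\mathsf B}e^\Delta\pi$, where
$$\Delta(\theta)=D(\theta)+\sum_{k\in\mathcal K}\log\{1+E_{j(k),i(k,\theta)}(Z_k)\},\qquad D(\theta)=\sum_{k=1}^n\log\frac{g(x_k,Z_k)}{g(X_k^\theta,Z_k)}.$$
Let $W(\theta)=\sum_{k\in\mathcal K}E_{j(k),i(k,\theta)}(Z_k)$. The following bounds hold on $\mathcal E$.

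- We have $\sum_k(x_k-X_k^\theta)^2\lesssim nr^2/M^2+(n-|\mathcal K|)r^2\lesssim\sigma^2$. By (3) and Cauchy–Schwarz, the compensator of $D$ is $\lesssim\sigma$ in absolute value. Its martingale part has $V\lesssim\sigma^2$.
- By (8)–(10), the compensator of $W$ is $\lesssim r\sum_{k\in\mathcal K}N_{j(k)}^{-1/2}\lesssim\sqrt\sigma$ in absolute value. Its martingale part has $V\lesssim\sigma$.
- The sum of the squared terms of $W$ is $\lesssim\sigma$, and so is at most $1/4$ for large $C_0$. Hence $|\Delta-D-W|\lesssim\sigma$.

By (5), $\mathbb I_{\mathcal E}D$ and $\mathbb I_{\mathcal E}W$ have sub-Gaussian norms $\lesssim\sigma$ and $\lesssim\sqrt\sigma$ respectively. Both norms are at most $1$ for large $C_0$. Using $|e^\Delta-1-\Delta|\le\Delta^2e^{|\Delta|}$, we obtain $\mathbb E[\mathbb I_{\mathcal E}(e^\Delta-1-W)^2]\lesssim\sigma^2$, uniformly in $\theta$. The volume of $\mathsf B$ is $\lesssim r^d$, so Jensen's inequality, (7) and Fubini's theorem give
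$$\mathbb E\Big[\mathbb I_{\mathcal E}\Big(\int_{\mathsf B}|e^\Delta-1-W|\,d\pi\Big)^2\Big]\lesssim\sigma^2.\tag{11}$$

**Step 3: averaging the linear term.** Fix $f$ with $|f|\le1$ and a chord $\{\vartheta+tv:0\le t\le t_1\}$ of $\mathsf B$. For $t\le t_1$, write
$$F(t)=\int_0^t(f\xi W)(\vartheta+uv)\,du=\sum_kF_k,\qquad F_k=\mathbb I_{\{k\in\mathcal K\}}\sum_{i=1}^Mc_{k,i}E_{j(k),i}(Z_k).$$
Here $c_{k,i}$ is the integral of $f\xi$ over those $u\le t$ with $i(k,\vartheta+uv)=i$. It is $\mathscr F_{k-1}$-measurable, and (A4) gives $|c_{k,i}|\lesssim r/M$.

Let $\bar F_k=\mathbb E[F_k|\mathscr G_{k-1}]$. Given the data, both $F_k$ and $\bar F_k$ are sums over $i$ of independent centred variables. So, for $k\in\mathcal K$ and using (10),
$$\mathbb E[F_k^2|\mathscr F_n]\lesssim\frac{r^2}{MN_{j(k)}},\qquad\mathbb E[\bar F_k^2|\mathscr F_n]\lesssim\frac{r^4}{MN_{j(k)}}.$$
Orthogonality of martingale differences, $nr^2\le1$ and (8) now give
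$$\mathbb E[F(t)^2]\le2\sum_k\mathbb E[F_k^2]+2n\sum_k\mathbb E[\bar F_k^2]\lesssim r^2\sigma^2.\tag{12}$$

We must still insert the weight $\omega$, which depends on all the data. Cut $[0,t_1]$ into $n_1=\lceil n^{A+1}\rceil$ equal pieces, with endpoints $u_l$, and freeze $\omega$ on each piece. By (7) and $|W|\le Cn$, this changes the integral of $f\xi W\omega$ along the chord by $\lesssim r^{1-d}n^{-A}$ on $\mathcal E$. Summation by parts and (7) bound the frozen integral, up to logarithms, by
$$r^{-d}\Big(|F(t_1)|+\frac1{n_1}\sum_l|F(u_l)|\Big).$$
By (12), the integral along the chord therefore has $L^2$ norm $\lesssim r^{1-d}\sigma$ on $\mathcal E$. The chords parallel to $v$ are indexed by a set of measure $\lesssim r^{d-1}$. Minkowski's inequality yields
$$\mathbb E\Big[\mathbb I_{\mathcal E}\Big(\int_{\mathsf B}fW\,d\pi\Big)^2\Big]\lesssim\sigma^2.\tag{13}$$

**Step 4: normalisation.** Let $\tilde\pi(f)=\int_{\mathsf B}fe^\Delta d\pi$. By (11), (13) and the tail bound of Lemma B.2, $\mathbb E[\mathbb I_{\mathcal E}(\tilde\pi(f)-\pi(f))^2]\lesssim\sigma^2$. The risk bound follows from
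$$|\hat\pi(f)-\pi(f)|\le|\tilde\pi(f)-\pi(f)|+|\tilde\pi(1)-1|.$$

Finally, importance sampling replaces $\tilde\pi(f)$ by an unbiased estimate with conditional variance at most $\sigma^2|\mathsf B|\int_{\mathsf B}(\xi\omega e^\Delta)^2d\theta$. Step 2 gives $\mathbb E[\mathbb I_{\mathcal E}e^{2\Delta}]\le C$. By (7), this variance has expectation $\lesssim\sigma^2$ on $\mathcal E$, and the same conclusion follows. ∎

### B.3 Proof of Proposition 3.2

We perturb $h$ separately in each cell and show that a posterior log odds is sensitive to these perturbations. We then use the van Trees argument [8], in a direction that depends on the data.

**Step 1: the perturbations.** Choose smooth $\phi_j:[0,1]\to[0,1]$, equal to $1$ on $I_j^r$ and to $0$ outside $I_j^{2r}$, with $\|\phi_j^{(i)}\|_\infty\le Cr^{-i}$ for $i\le s$. For $a\in[-1,1]^J$, let
$$h_a(x,y)=h(x,y)+b\sum_ja_j\phi_j(x)\psi(y),\qquad b=\eta r^s,\qquad\eta=\ell^{-C_0}.$$
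The constant $C_0\ge2$ is chosen in Step 4, and until then the implied constants do not depend on it. These kernels lie in $\mathcal U_s$, so Lemma B.2 applies to them uniformly. We use the notation $g_a,\pi_a,\mathcal L_a,\mathbb P_a,\mathbb E_a$, while $\nu$ still refers to $a=0$.

Let $\bar\psi=g(1,\cdot)-g(0,\cdot)$. Then $\int\bar\psi\,d\bar\mu=0$, and $\int\bar\psi^2d\bar\mu\ge c$ by (A2). The derivative in $a_j$ of the log-likelihood in (1) is $bU_j^a(\theta)$, where
$$U_j^a(\theta)=\sum_k\chi(X_k^\theta,Z_k),\qquad\chi(x,z)=\frac{\phi_j(x)\bar\psi(z)}{g_a(x,z)}.$$

Put $\sigma_j=\sqrt{n\bar\nu_j}$, so that $1\le\sigma_j\le2/r$. For $\theta\in\mathsf B^*$, only times with $X_k\in I_j^+$ contribute to $U_j^a(\theta)$. By Lemma B.1 there are $\lesssim\sigma_j^2$ of these, w.o.p. The function $\chi$ is bounded and $(C/r)$-Lipschitz in $x$, and
$$\mathbb E_a[\chi(x,Z_k)|\mathscr F_{k-1}]=\int\chi(x,z)\{g_a(X_k,z)-g_a(x,z)\}\bar\mu(dz).$$
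For $|x-X_k|\le2L_1\ell^3r$, this mean is $\lesssim r$ in absolute value and has Lipschitz constant $\lesssim1$. Apply (5) on a polynomial net, as in Lemma B.2. We obtain, w.o.p. under $\mathbb P_a$ and for all $\theta,\theta'\in\mathsf B^*$,
$$|U_j^a(\theta)|\lesssim\sigma_j,\qquad|U_j^a(\theta)-U_j^a(\theta')|\lesssim\sigma_j\Big(\frac{|\theta-\theta'|}r+\frac1n\Big),\qquad|U_j^a(\theta)-U_j^0(\theta)|\lesssim\eta\sigma_j.\tag{14}$$
The last bound uses only $|g_a-g|\le Cb$ and $b\sigma_j^2\le2\eta\sigma_j$.

**Step 2: each cell has a visible effect.** Let $\theta_0=\theta^*$ and $\theta_1=\theta^*+6Lrv$. Define $w_j=U_j^0(\theta_1)-U_j^0(\theta_0)$, which is a function of the data alone. We claim that
$$\mathbb E_a|w_j|\ge\ell^{-C}\sigma_j(\nu_j/\bar\nu_j)^2-1/n.\tag{15}$$

By (A4), $X_k^{\theta_1}$ and $X_k$ are never both in $I_j^{2r}$. Put $x_k=X_k^{\theta_1}$ if this point is in $I_j^{2r}$, and $x_k=X_k$ otherwise. The $k$th term of $w_j$ is then $\pm\phi_j(x_k)\bar\psi(Z_k)/g(x_k,Z_k)$, with a predictable sign.

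Let $\widetilde{\mathbb P}$ be the law of the data when each $Y_k$ is drawn from $H(x_k,\cdot)$. Under $\widetilde{\mathbb P}$, the terms of $w_j$ are martingale differences, with conditional variance at least $c$ when $X_k\in I_j^r$. Lemma B.1 gives $\widetilde{\mathbb P}(X_k\in I_j^r)\ge c\nu_j$ for $k>m$. Hence $\widetilde{\mathbb E}[w_j^2]\ge cn\nu_j$.

The one-step densities under $\widetilde{\mathbb P}$ and $\mathbb P_a$ differ by $O(r)$, so
$$\mathbb E_a[(d\widetilde{\mathbb P}/d\mathbb P_a)^2]\le(1+Cr^2)^n\le C.$$
Cauchy–Schwarz now gives $\mathbb E_a[w_j^4]\ge c(n\nu_j)^2$. On the other hand, $|w_j|\lesssim\sigma_j$ w.o.p. by (14), and $|w_j|\le Cn$ always. Thus $\mathbb E_a[w_j^4]\le\ell^C\sigma_j^3\mathbb E_a|w_j|+1/n$, which proves (15).

**Step 3: a posterior log odds.** Let $\mathsf A_i=B_{\eta r}(\theta_i)$ for $i=0,1$, let $\delta=\eta^{d+2}$, and put
$$F=\log\frac{\pi_a(\mathsf A_1)+\delta}{\pi_a(\mathsf A_0)+\delta},\qquad\alpha_i=\frac{\pi_a(\mathsf A_i)}{\pi_a(\mathsf A_i)+\delta}.$$
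Differentiating in $a_j$ gives
$$b^{-1}\partial_jF=\alpha_1\{\pi_a(U_j^a|\mathsf A_1)-\pi_a(U_j^a)\}-\alpha_0\{\pi_a(U_j^a|\mathsf A_0)-\pi_a(U_j^a)\}.$$
By (14), the posterior tail bound and $|U_j^a|\le Cn$, we have w.o.p.
$$|b^{-1}\partial_jF-w_j|\lesssim\sigma_j\{\eta+(1-\alpha_0)+(1-\alpha_1)\}.$$

The tail bound and Cauchy–Schwarz also give, w.o.p.,
$$(1-\alpha_i)^2\le\frac\delta{\pi_a(\mathsf A_i)}\le\frac{C\delta}{|\mathsf A_i|^2}\int_{\mathsf B^*}e^{\mathcal L_a}d\theta\int_{\mathsf A_i}e^{-\mathcal L_a}d\theta.$$
By successive conditioning, $\mathbb E_a[e^{\mathcal L_a(\theta)}]=1$ for all $\theta$, and $\mathbb E_a[e^{-\mathcal L_a(\theta)}]\le(1+Cr^2)^n\le C$ on $\mathsf A_i$. Taking square roots and applying Cauchy–Schwarz again,
$$\mathbb E_a[1-\alpha_i]\lesssim(\delta|\mathsf B^*|/|\mathsf A_i|)^{1/2}\lesssim\eta.$$
Therefore
$$\mathbb E_a|b^{-1}\partial_jF-w_j|\lesssim\eta\sigma_j.\tag{16}$$

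**Step 4: the direction.** Let $\gamma_j=\min\{\sqrt{\nu_j},\sqrt\lambda\}$ and $\partial=\sum_j\gamma_j\operatorname{sgn}(w_j)\partial_j$. By the definitions and (4),
$$\sum_j\gamma_j^2=\Gamma,\qquad\sum_j\gamma_j\sqrt{\nu_j}=\Lambda,\qquad\sum_j\gamma_j\sqrt{\bar\nu_j}\le\sum_j\Psi(\bar\nu_j)\lesssim\Lambda.$$
Hölder's inequality gives
$$\sum_j\gamma_j\sqrt{\bar\nu_j}\,(\nu_j/\bar\nu_j)^2\ge\Lambda^4\Big(\sum_j\gamma_j\sqrt{\bar\nu_j}\Big)^{-3}\gtrsim\Lambda.$$
With (15) and (16), this yields $\mathbb E_a[\partial F]\ge b\sqrt n\Lambda(\ell^{-C}-\ell^C\eta)$. Fix $C_0>2C$. Then, uniformly in $a$,
$$\mathbb E_a[\partial F]\gtrsim n^{(1-s)/2}\Lambda.\tag{17}$$

**Step 5: the information bound.** Consider any algorithm with $\bar T=\sup_{\mathcal U_s}T<\infty$. Give the $a_j$ independent priors with density $\frac{15}{16}(1-a_j^2)^2$. Let $\mathcal D$ comprise the data, the algorithm's random choices, and all its queries and answers. With respect to $da$ times the law of $\mathcal D$ at $a=0$, the pair $(a,\mathcal D)$ has density
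$$P(a,\mathcal D)=\prod_j\tfrac{15}{16}(1-a_j^2)^2\prod_{(x,y)}\frac{h_a(x,y)}{h(x,y)}.$$
The second product runs over the $n$ pairs $(X_k,Y_k)$ and all the query and answer pairs.

Define $\hat F$ like $F$, with $\hat\pi$ in place of $\pi_a$. For fixed $\mathcal D$, both $\hat F$ and the coefficients of $\partial$ are constant in $a$. Also, $P$ and its gradient vanish on the boundary of the cube. Integration by parts therefore gives
$$\mathbb E[\partial F]=\mathbb E[(\hat F-F)\,\partial\log P],\qquad\mathbb E[(\partial\log P)^2]=\mathbb E[-\partial^2\log P].$$

Since $h_a$ is affine in $a$,
$$-\partial^2\log P\le\sum_j\gamma_j^2\frac{4(1+a_j^2)}{(1-a_j^2)^2}+\sum_{(x,y)}\Big(\frac{\partial h_a(x,y)}{h_a(x,y)}\Big)^2.$$
The first sum has mean $10\Gamma$. Each term of the second is at most $Cb^2\lambda$, because the supports of the $\phi_j$ have bounded overlap. As $b^2\le n^{-s}$ and $\lambda\le\Gamma$,
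$$\mathbb E[(\partial\log P)^2]\le10\Gamma+Cb^2\lambda(n+\bar T)\le C(\Gamma+n^{-s}\lambda\bar T).$$
Cauchy–Schwarz and (17) now give
$$\mathbb E[(\hat F-F)^2]\gtrsim\frac{n\Lambda^2}{n^s\Gamma+\lambda\bar T}.$$

Finally, $|\hat F-F|\le\delta^{-1}\sum_{i=0,1}|\hat\pi(\mathsf A_i)-\pi_a(\mathsf A_i)|$, and the sets $\mathsf A_i$ are deterministic. Hence $\mathbb E[(\hat F-F)^2]\le4\delta^{-2}\sup_{\mathcal U_s}R$. Since $\delta^{-1}$ is a fixed power of $\ell$, the result follows. ∎
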